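# Learning $\mathcal{ALC}$ Concepts with Membership Queries in Time Quasi-Polynomial in the Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation-based methods of concept learning in description logics build a concept by repeatedly splitting the blocks of a partition, and leave the choice of splits to heuristics. We show that in $\mathcal{ALC}$ a learner with membership queries can compete with the best possible choice. Suppose the target is equivalent to a union of blocks of an unknown granulation with $s$ blocks over a signature $\Sigma$. Then it is PAC learnable from finite interpretations, under every distribution, in expected time quasi-polynomial in $s|\Sigma|$ and polynomial in the other parameters. Queries may be arbitrary finite interpretations, and the output is an $\mathcal{ALC}$ concept with shared subconcepts. The proof rests on a new algorithm for Boolean functions, which also learns monotone term decision lists with membership queries in quasi-polynomial time. If pseudorandom functions secure against quasi-polynomial time exist, the result on concepts fails without membership queries, and it fails with nominals.

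## 1. Introduction

Concept learning in description logics (DLs) asks for a concept that classifies objects as a given set of examples does. The concept may refer to an object's properties and to the objects related to it. Tran, Ha, Hoang, Nguyen and Nguyen [20] distinguish three settings:

1. A knowledge base must entail the concept at the positive examples, and its negation at the negative ones.
2. A knowledge base must entail the concept at the positive examples, and must not entail it at the negative ones.
3. The concept must be true at the positive examples and false at the negative ones in a given interpretation.

Nguyen and Szałas [17] introduced bisimulation-based learning for the third setting. Their method *granulates* the domain: it splits a block by a selector such as $A$ or $\exists r.B$, where $B$ describes a block created earlier. The method BBCL2 of [20] handles the second setting by granulating models of the knowledge base. In both methods, heuristics decide which split comes next. The available guarantee is C-learnability [9, 20]: every concept is returned on some training data constructed for that concept. This leaves open whether a concept that has a small granulation can be learned efficiently from whatever data occur.

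Later work gives guarantees of two kinds. Bounded fitting [8, 13] generalizes from few examples, also in expressive DLs, but relies on a SAT search with no subexponential time bound. Polynomial-time algorithms with queries are known for conjunctive languages such as $\mathcal{EL}$ and $\mathcal{ELI}$ [7, 11, 12]. These languages have no negation, disjunction or universal restriction.

A granulation without roles is a decision tree, and Bshouty [6] learns decision trees with queries in polynomial time. With roles, a granulation acts as an automaton on trees of unbounded degree. The states of an automaton can be found by the method of Angluin [2, 18], and compactly represented transitions can be handled if they are themselves learnable [4]. Here, however, a transition tests whether the set of successors meets unknown unions of blocks. Up to complementation, such tests give rise to *monotone term decision lists*. Guijarro, Lavín and Raghavan [15] learn restricted classes of these lists, for example those with a constant number of terms. We know of no earlier quasi-polynomial algorithm for the general case.

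In this work we prove that, in the third setting, $\mathcal{ALC}$ concepts are PAC learnable with membership queries in time quasi-polynomial in the size of the signature and the number of blocks of their smallest granulation (Theorem 4.1 and Corollary 4.1). The distribution is arbitrary, examples may have cycles and unbounded degree, and no separate restriction is placed on modal depth or on the alternation of quantifiers.

The main step is Theorem 3.1. It concerns Boolean functions $f$ on sets whose domain splits into few hidden classes, with $f(x)=f(y)=f(x\cup y)$ inside each class. We show that $f(x)$ can be weakly predicted from the values $f(x\cup a)$ at a few stored sets $a$. We then organize this self-reduction so that it ends after polylogarithmically many levels.

Several tools are borrowed. The first step is inspired by Yannakakis's protocol for cliques and independent sets [22]. The second uses smooth boosting [16, 19] and a dichotomy between spread and concentrated set systems, familiar from sunflower arguments [1]. Combining pairs of examples by a lattice operation goes back at least to the learning of Horn formulas [3].

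Section 2 defines granulations and the learning problem. Section 3 proves the result on Boolean functions. Section 4 derives the learnability of concepts and shows its limits, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Syntax and Semantics

A *signature* is a finite non-empty set $\Sigma=\Sigma_C\cup\Sigma_R$ of concept names and role names. Concepts of $\mathcal{ALC}$ are built from $\top$, $\bot$ and concept names by $\neg$, $\sqcap$, $\sqcup$, $\exists r$ and $\forall r$, with the usual semantics. The *modal depth* of a concept is the nesting depth of its quantifiers. A concept is in *shared form* if it is stored as an acyclic graph of subconcepts. Such a concept can be evaluated on a finite interpretation in polynomial time.

A *pointed interpretation* is a pair $u=(\mathcal I,e)$, where $\mathcal I$ is finite and the *root* $e$ belongs to $\Delta^{\mathcal I}$. We write $C(u)=1$ if $e\in C^{\mathcal I}$, and $C(u)=0$ otherwise.

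Let $x$ be a finite set of concept names and of pairs $(r,u)$, with $r\in\Sigma_R$ and $u$ a pointed interpretation. We obtain $\langle x\rangle$ from the disjoint union of these interpretations by adding a new root. The new root satisfies exactly the concept names in $x$, and has an $r$-edge to the root of $u$ for each $(r,u)\in x$. Concepts only follow outgoing edges, so identical parts can be shared when this construction is iterated.

### 2.2. Granulations

To *split* a concept $B$ by a *selector* $D$ means to replace it by $B\sqcap D$ and $B\sqcap\neg D$. Concepts obtained from $\top$ by splitting are called *blocks*.

**Definition 2.1. (Granulation)**
A *granulation with $s$ blocks* starts from $\{\top\}$ and performs $s-1$ splits of current blocks. Each selector has the form $A$, $\exists r.B$ or $\forall r.B$, where $A\in\Sigma_C$ and $B$ is any block created so far, including $\top$. □

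These are the selectors of [20, Figure 3] for $\mathcal{ALC}$ over concept names and object roles. Our proof works for a more general notion.

**Definition 2.2. (Granular Concept)**
A *layered granulation* of width $s$ and depth $d$ is a sequence $P_0,\dots,P_d$ of sets of at most $s$ blocks each. Every $P_k$ is obtained from $\{\top\}$ by splits. Its selectors are concept names or, if $k\ge1$, concepts $\exists r.F$ where $F$ is a disjunction of blocks of $P_{k-1}$.

A concept is *$(s,d)$-granular* if it is equivalent to a disjunction of blocks of $P_d$ for some such sequence. □

An $(s,d)$-granular concept is also $(s,d+1)$-granular, since $\{\top\}$ can be put in front of the sequence.

**Proposition 2.1.**
1. A disjunction of blocks of a granulation with $s$ blocks is $(s,s-1)$-granular.
2. A concept of modal depth $d$ is $(2^w,d)$-granular if at most $w$ different concept names and quantified subconcepts occur at each nesting level of quantifiers.

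**Proof:**
Splitting by $\forall r.F$ has the same effect as splitting by $\exists r.\neg F$. Moreover, every Boolean combination of the blocks of a partition is equivalent to a disjunction of them.

For (1), let $P_k$ be the partition after $k$ splits. Every block used inside one of the first $k$ selectors is equivalent to a disjunction of blocks of $P_{k-1}$. For (2), obtain $P_k$ by splitting all blocks by all concept names and quantified subconcepts that occur under exactly $d-k$ quantifiers. □

**Example 2.1.** The concept $\mathit{PhD}\sqcap\exists\mathit{supervised}.\mathit{PhD}$ of [20, Example 3.1] is a block of a granulation with three blocks.

Next, let $B_1,\dots,B_{2m}$ be satisfiable blocks of one layer. The concept
$$\exists r.(B_1\sqcup B_2)\sqcap\dots\sqcap\exists r.(B_{2m-1}\sqcup B_{2m})$$
takes $m$ splits in the next layer. A decision tree for it over the tests $\exists r.B_i$ needs at least $2^m$ leaves. So a learner for decision trees does not suffice, even if the previous layer is known. □

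For a fixed layered granulation, let $\mathrm{blk}_k(u)$ be the unique block of $P_k$ that is true at $u$.

**Lemma 2.1.**
1. For $k\ge1$, the block $\mathrm{blk}_k(\langle x\cup\{(r,u)\}\rangle)$ depends on $u$ only through $\mathrm{blk}_{k-1}(u)$.
2. If $\mathrm{blk}_k(\langle x\rangle)=\mathrm{blk}_k(\langle y\rangle)=B$, then $\mathrm{blk}_k(\langle x\cup y\rangle)=B$.

**Proof:**
A selector $A$ holds at $\langle x\rangle$ iff $A\in x$. A selector $\exists r.F$ holds there iff $x$ contains a pair $(r,u)$ such that $\mathrm{blk}_{k-1}(u)$ is a disjunct of $F$. This gives (1).

It also shows that a selector holds at $\langle x\cup y\rangle$ iff it holds at $\langle x\rangle$ or at $\langle y\rangle$. A block is a conjunction of selectors and negated selectors, so (2) follows. □

### 2.3. The Learning Problem

We use PAC learning [21] with membership queries. There are an unknown target concept $C$ and an unknown distribution $\mathcal D$ on pointed interpretations. The learner receives independent *examples* $(u,C(u))$ with $u$ drawn from $\mathcal D$. In a *membership query*, it constructs any pointed interpretation $u$ and is told $C(u)$. The *error* of a concept $H$ is $\mathcal D\{u\mid H(u)\ne C(u)\}$.

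## 3. Learning Joinable Functions

Throughout this section, $V$ is a set of $n\ge2$ elements and $s\ge2$. Subsets of $V$ are called *points*. A *circuit* is a Boolean circuit of fan-in two that reads the characteristic vector of a point.

**Definition 3.1. (Joinable Function)**
A function $f:2^V\to\{0,1\}$ is *$s$-joinable* if $2^V$ can be partitioned into at most $s$ *classes* such that
$$f(x)=f(y)=f(x\cup y)$$
whenever $x$ and $y$ are in the same class. □

The classes are used only in the analysis. Our algorithms know $s$ and can query $f$.

**Theorem 3.1.** There is a randomized algorithm that, given $s$, a set $X$ of points and query access to an $s$-joinable function $f$, returns a circuit that agrees with $f$ on $X$. The circuit has size $2^{O(\log^2s\,\log^6n)}$, regardless of $|X|$. The expected running time is $2^{O(\log^3s\,\log^6n)}\cdot|X|^{O(1)}$.

The rest of this section proves the theorem. Fix $f$ and its classes.

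### 3.1. Conditioning and Boosting

A *distribution* $\mu$ is now an explicit finite list of points with positive rational weights summing to 1. We write $\mu|E$ for $\mu$ conditioned on an event $E$. We write $\mu^{\cup}$ for the distribution of $x\cup y$, where $x$ and $y$ are drawn independently from $\mu$.

The *error* of $h$ on $\mu$ is $\mu\{h\ne f\}$. We say that $h$ has *advantage* $\alpha$ if this error is at most $1/2-\alpha$. Errors can be computed exactly by querying $f$. We often use the following observation.

> **(C)** If $\mu(E)\ge p$ and $h$ has advantage $\alpha$ on $\mu|E$, then "if $x\in E$ then $h(x)$ else $b$" has advantage $p\alpha$ on $\mu$, for the better of the two constants $b$.

The next lemma is a form of smooth boosting [16, 19]. We include its short proof.

**Lemma 3.1.** Let $0<\tau,\alpha<1/2$. Suppose a procedure returns a circuit with advantage $\alpha$ on each distribution $\nu$ given to it that satisfies $\nu\le\mu/\tau$ pointwise. Then at most $(\tau\alpha)^{-2}$ calls yield circuits whose majority vote has error at most $\tau$ on $\mu$.

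**Proof:**
Put $\lambda=\tau\alpha$. Let $F(x)$ be $\lambda$ times the difference between the numbers of correct and incorrect votes at $x$ so far. Define
$$w(z)=\min(1,\max(0,1-z)),\qquad \psi(z)=\int_z^\infty w(v)\,dv.$$
While $\mathbb E_\mu\, w(F)>\tau$, call the procedure on the distribution $\nu$ proportional to $w(F)\mu$. It satisfies $\nu\le\mu/\tau$.

We have $\psi(z+v)\le\psi(z)-v\,w(z)+v^2/2$. So each call lowers $\mathbb E_\mu\,\psi(F)$ by at least $2\alpha\tau\lambda-\lambda^2/2\ge\lambda^2$. This expectation starts at $1/2$ and is non-negative, which bounds the number of calls. Finally, $w(F(x))=1$ wherever the vote is wrong or tied. □

### 3.2. Predicting a Function from Its Values on Unions

Let $\mu$ be a distribution with set of points $X$. For $a\in X$ and $b\in\{0,1\}$, put
$$X_b(a)=\{x\in X\mid f(x\cup a)=b\}.$$
For non-empty $R\subseteq X$, let $p_b(R)$ be the probability that $f(x\cup y)=b$ when $x,y$ are drawn independently from $\mu|R$. For a class $K$, define its *share* and its *potential* in $R$ by
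$$\sigma(K,R)=\frac{\mu(K\cap R)}{\mu(R)},\qquad \Phi(K,R)=\frac{\mu(K\cap R)^2}{\mu(R)},$$
and let $\Phi(K,\emptyset)=0$. Note that $\Phi(K,R)\le\mu(R)$.

**Lemma 3.2.** Let $K$ be a class that meets $R$ and on which $f$ has value $b$. Put $p=p_b(R)$. There is $a\in R$ such that $R'=R\cap X_b(a)$ satisfies
$$\Phi(K,R')\ge p^{-1/3}\,\Phi(K,R).$$
Consequently, $\sigma(K,R')\ge p^{-1/3}\sigma(K,R)$ and $\mu(R')\ge\sigma(K,R)^2\mu(R)$.

**Proof:**
We have $p>0$, since $K$ meets $R$. Suppose some $a\in K\cap R$ has $\mu(R\cap X_b(a))\le p^{1/3}\mu(R)$. Then this $a$ works, because $K\cap R\subseteq X_b(a)$ by joinability.

Otherwise, draw $a$ from $\mu|R$. Since $x\in X_b(a)$ iff $a\in X_b(x)$, we get
$$\mathbb E\,\mu(K\cap R')\ge p^{1/3}\mu(K\cap R),\qquad \mathbb E\,\mu(R')=p\,\mu(R).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\,\Phi(K,R')\ge\frac{(\mathbb E\,\mu(K\cap R'))^2}{\mathbb E\,\mu(R')}\ge p^{-1/3}\,\Phi(K,R),$$
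so some $a$ works.

The bound on the share follows from $\mu(K\cap R')\le\mu(K\cap R)$. The bound on the mass follows from $\mu(R')\ge\Phi(K,R')\ge\Phi(K,R)$. □

**Lemma 3.3.** There are $\gamma=2^{-O(\log^2s)}$ and $M=s^{O(1)}$, depending only on $s$, with the following property. Given $\mu$, one can find a Boolean formula of size at most $M$, over tests $x\mapsto f(x\cup a)$ with $a\in X$, that has advantage $2\gamma$ on $\mu$. This takes $(s|X|)^{O(\log s)}$ operations on points and weights.

**Proof:**
Call a non-empty set $R\subseteq X$ *biased* if one value of $f$ carries more than $2/3$ of its mass. Call it *sparse* if $p_1(R)\le1/64$.

*Finding a sparse set.* Suppose $R$ is not biased. We claim that there are $k\le192\ln(9s^2)$ points $a_1,\dots,a_k$ such that
$$Z=R\cap X_0(a_1)\cap\dots\cap X_0(a_k)\ \text{ is sparse and }\ \mu(Z)\ge\frac{\mu(R)}{9s^2}. \tag{1}$$
Some class $K$ with value 0 has $\sigma(K,R)\ge1/(3s)$, and hence $\Phi(K,R)\ge\mu(R)/(9s^2)$. As long as the current set is not sparse, apply Lemma 3.2 to $K$ and to this set. Each application multiplies the potential by at least $(64/63)^{1/3}\ge e^{1/192}$. The potential never exceeds the mass of the current set, which proves the claim. A set as in (1) can be found by exhaustive search, without knowing $K$.

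*A search tree.* To *expand* a set $R$, put $R_0=R$ and do the following for $i=0,1,\dots$:

- If $\mu(R_i)\le\mu(R)/(6s)$, stop.
- Otherwise, if $R_i$ is biased, *record* it and stop.
- Otherwise, apply (1) to $R_i$ to obtain a sparse set $Z_i\subseteq R_i$, and put $R_{i+1}=R_i\setminus Z_i$.

This produces $O(s^2\log s)$ disjoint sets $Z_i$, each of mass at least $\mu(R)/(54s^3)$. The *children* of $R$ are the non-empty sets $Z_i\cap X_1(a)$ with $a\in X$. Starting from the root $X$, expand all sets of depth at most $D=\lceil\log_2(3s)\rceil$.

*Some recorded set is heavy.* If $X$ is biased, it is recorded. Otherwise, fix a class $K$ with value 1 and $\sigma(K,X)\ge1/(3s)$.

Consider a set $R$ with $\sigma(K,R)\ge1/(3s)$ whose expansion records nothing. Its last remainder has mass at most $\mu(R)/(6s)\le\mu(K\cap R)/2$. So the sets $Z_i$ contain at least half the mass of $K\cap R$, and one of them has $\sigma(K,Z_i)\ge\sigma(K,R)/2$. This $Z_i$ is sparse, so Lemma 3.2 gives a child $R'$ with
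$$\sigma(K,R')\ge4\sigma(K,Z_i)\ge2\sigma(K,R),\qquad \mu(R')\ge\frac{\mu(Z_i)}{36s^2}\ge\frac{\mu(R)}{1944s^5}.$$
A share cannot exceed 1, so this doubling cannot happen $D+1$ times. Hence some recorded set has mass at least
$$\rho=(6s)^{-1}(1944s^5)^{-D}.$$

A constant has advantage $1/6$ on a biased set. By (C), the heaviest recorded set therefore gives advantage $\rho/6$. Take $\gamma=\rho/12$. Each level of the tree adds $O(s^2\log^2s)$ tests to the description of a set, which gives $M$. Both the size of the tree and the cost of each exhaustive search are $(s|X|)^{O(\log s)}$. □

From now on, fix
$$\tau=\frac{\gamma^2}{8M^2}=2^{-O(\log^2s)}.$$
Both $\gamma$ and $\tau$ are smaller than $1/4$.

**Lemma 3.4.** Given $\mu$ and a circuit $g$ with error at most $2\tau$ on $\mu^\cup$, one can find a circuit with advantage $\gamma$ on $\mu$. It consists of at most $M$ copies of $g$ and $O(M)$ further gates.

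**Proof:**
Put $\alpha=\gamma/(2M)$, so that $2\tau=\alpha^2$. Compute
$$Y=\{a\in X\mid \mu\{x\mid g(x\cup a)\ne f(x\cup a)\}\le\alpha\}.$$
By Markov's inequality, $\mu(Y)\ge1-\alpha$. Apply Lemma 3.3 to $\mu|Y$. The resulting formula has advantage $2\gamma-\alpha$ on $\mu$, and all its tests use points $a\in Y$.

Replace each test $f(x\cup a)$ by $g(x\cup a)$, which is $g$ with some inputs fixed to 1. This increases the error by at most $M\alpha$, and $2\gamma-\alpha-M\alpha\ge\gamma$. □

### 3.3. The Compression Method

Lemmas 3.1 and 3.4 reduce the approximation of $f$ on given points to its approximation on their unions. Taken alone, this recursion could be about $n$ levels deep. We now make it shallow.

The *gap* of a distribution is the maximum of $|U\setminus x|$ over its points $x$, where $U$ is the union of all its points. If all points lie in some set and each misses at most $\ell$ elements of that set, then the gap is at most $\ell$.

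Fix the parameters
$$J=\lceil\log_{3/2}n\rceil+1,\qquad \theta=\frac1J,\qquad t=\lfloor2J\ln n\rfloor+1,\qquad \beta=\frac1{4t},$$
$$\theta_j=\theta\left(1-\frac\theta2\right)^{J-j},\qquad \eta_j=\left(\frac\tau{16}\right)^{J-j},\qquad \gamma_*=\frac{\tau\gamma}4\left(\frac{\eta_0}2\right)^t.$$
They satisfy $(3/2)^J>n$, $\theta\le1/2$, $\theta_0\ge\theta/2$, $n(1-\theta/2)^t<1$ and $\gamma_*\le\eta_0$.

**Sampling.** Passing to $\mu^\cup$ squares the number of points, so we boost on samples. We use a bound $L$ on the size of all circuits and a sample size $N$, both fixed in the proof of Theorem 3.1.

To *boost* a procedure of advantage $\alpha\ge\gamma_*$ on $\mu$, run Lemma 3.1 with parameters $\tau$ and $\alpha/2$. In place of each $\nu$, give the procedure the empirical distribution of $N$ independent points drawn from $\nu$.

Call such a sample *faithful* if, for every circuit $h$ of size at most $L$, it estimates $\nu\{h=1\}$ and $\nu\{h=f\}$ to within $\gamma_*/2$. For now, assume that all samples are faithful. Then:

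> **(B1)** If all calls return circuits with advantage $\alpha$, then boosting yields error at most $\tau$ on $\mu$ after at most $(2/(\tau\alpha))^2$ calls.
>
> **(B2)** If an event $E$, decided by a circuit of size at most $L$, has mass $p\ge\eta_0$ in the input of some call, then $\mu(E)\ge\tau p/2$.

Property (B2) holds because $\nu(E)\ge p-\gamma_*/2\ge p/2$ and $\nu\le\mu/\tau$.

We define a procedure $\mathrm{Solve}_\ell$ that returns a circuit with error at most $\tau$ on any distribution of gap at most $\ell$. If $\ell<1$, there is only one point, and a constant suffices. For $\ell\ge1$, put $\ell'=(1-\beta)\ell$ and assume that $\mathrm{Solve}_{\ell'}$ is available. Then $\mathrm{Solve}_\ell$ boosts the procedure Weak defined below, which in turn uses procedures $\mathrm{Grow}_j$.

**The procedures $\mathrm{Grow}_j$.** These work relative to sets $T\subseteq W\subseteq U$ with $|W|\le\ell$. A point $x$ is *$j$-admissible* if
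$$x\subseteq U,\qquad |(U\setminus W)\setminus x|\le\beta\ell,\qquad |x\cap T|\ge(3/2)^j.$$
Such points exist only for $j<J$. An admissible point is *large* if $|x\cap T|\ge2\beta\ell$. A large point satisfies
$$|U\setminus x|\le\beta\ell+(\ell-2\beta\ell)=\ell'. \tag{2}$$
Two points $x,y$ *overlap* if $|x\cap y\cap T|\ge\theta\min(|x\cap T|,|y\cap T|)$. If they do not overlap, then
$$|(x\cup y)\cap T|\ge(1-\theta/2)\,(|x\cap T|+|y\cap T|). \tag{3}$$
In particular, the union of two non-overlapping $j$-admissible points is $(j+1)$-admissible.

On a distribution $\nu$ of $j$-admissible points, $\mathrm{Grow}_j$ returns either a circuit or a subset of $T$. Its steps are as follows.

1. If the large points have mass at least $1/2$, apply $\mathrm{Solve}_{\ell'}$ to $\nu$ conditioned on them, as (2) permits. Extend the result by (C) and return it. Otherwise, let $\nu'$ be $\nu$ conditioned on the points that are not large.
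2. If two independent points from $\nu'$ overlap with probability greater than $\tau$, choose a point $y$ of $\nu'$ that maximizes $\nu'\{x\mid |x\cap y\cap T|\ge\theta|x\cap T|\}$. Return the set $y\cap T$.
3. Otherwise, let $\omega$ be the distribution of $x\cup y$ for independent $x,y$ from $\nu'$, conditioned on their not overlapping. Boost $\mathrm{Grow}_{j+1}$ on $\omega$ with advantage $\gamma/2$. If some call returns a set, stop and return that set.
4. Apply Lemma 3.4 to $\nu'$ and the boosted circuit. Extend the result to $\nu$ by (C) and return it.

For $S\subseteq T$, put $E_j(S)=\{x\mid |x\cap S|\ge\theta_j|x\cap T|\}$.

**Lemma 3.5.** $\mathrm{Grow}_j$ returns either a circuit with advantage $\gamma/2$ on $\nu$, or a set $S\subseteq T$ with $|S|<2\beta\ell$ and $\nu(E_j(S))\ge\eta_j$.

**Proof:**
We use downward induction on $j$. For $j=J-1$, Step 3 is never reached, since it would produce $J$-admissible points.

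A circuit returned at Step 1 has advantage $\frac12(\frac12-\tau)\ge\gamma/2$.

At Step 2, symmetry shows that $|x\cap y\cap T|\ge\theta|x\cap T|$ holds with probability greater than $\tau/2$. The returned set $S=y\cap T$ therefore has $\nu(E_j(S))\ge\tau/4\ge\eta_j$. Also $|S|<2\beta\ell$, because $y$ is not large.

Suppose a call at Step 3 returns $S$. By induction and (B2),
$$\omega(E_{j+1}(S))\ge\tau\eta_{j+1}/2.$$
Non-overlapping pairs have mass at least $1/2$. So with probability at least $\tau\eta_{j+1}/4$, two independent points $x,y$ from $\nu'$ do not overlap and have their union in $E_{j+1}(S)$. For such a pair, (3) gives
$$|x\cap S|+|y\cap S|\ge\theta_{j+1}\,|(x\cup y)\cap T|\ge\theta_j\,(|x\cap T|+|y\cap T|).$$
Thus $x$ or $y$ lies in $E_j(S)$. It follows that $\nu'(E_j(S))\ge\tau\eta_{j+1}/8$, and so $\nu(E_j(S))\ge\tau\eta_{j+1}/16=\eta_j$.

If no call returns a set, (B1) gives error at most $\tau$ on $\omega$, and hence at most $2\tau$ on $(\nu')^\cup$. Step 4 then obtains advantage $\gamma$ on $\nu'$ and $\gamma/2$ on $\nu$. □

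**The procedure Weak.** Its input is a distribution $\nu$ of gap at most $\ell$. Let $U$ be the union of the points of $\nu$.

1. Suppose that $|U\setminus(x\cup y)|\le\ell'$ with probability at least $1-\tau$, for independent $x,y$ from $\nu$. Apply $\mathrm{Solve}_{\ell'}$ to $\nu^\cup$ conditioned on this event. Then apply Lemma 3.4 and return the result.
2. Otherwise, there is a point $a$ of $\nu$ such that, for $W=U\setminus a$, the event $|W\setminus x|>\ell'$ has mass greater than $\tau$. Condition on this event and put $T:=W$.
3. If the points disjoint from $T$ have at least half of the current mass, condition on them, apply $\mathrm{Solve}_{\ell'}$, and go to Step 6.
4. Otherwise, condition on $x\cap T\ne\emptyset$ and run $\mathrm{Grow}_0$. If it returns a circuit, go to Step 6.
5. If it returns a set $S$, condition on $E_0(S)$. Then put $T:=T\setminus S$ and go to Step 3.
6. Extend the circuit to $\nu$ by (C), using the conjunction of all conditions imposed, and return it.

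**Lemma 3.6.** Weak executes Step 5 at most $t$ times and returns a circuit with advantage $\gamma_*$ on $\nu$.

**Proof:**
At Step 1, the circuit from $\mathrm{Solve}_{\ell'}$ has error at most $2\tau$ on $\nu^\cup$. The result therefore has advantage $\gamma\ge\gamma_*$.

At Step 2 we have $|W|\le\ell$. Each remaining point misses at most $\ell$ elements of $U$, of which more than $\ell'$ lie in $W$. Hence $|(U\setminus W)\setminus x|\le\beta\ell$. So all points passed to $\mathrm{Grow}_0$ are 0-admissible.

Each execution of Step 5 multiplies $|x\cap T|$ by at most $1-\theta/2$ for every remaining point $x$. Since $n(1-\theta/2)^t<1$, after $t$ executions all remaining points are disjoint from $T$, and Step 3 applies.

It follows that $|W\setminus T|\le2\beta\ell t=\ell/2$ at all times. The points selected at Step 3 lie in $U\setminus T$ and miss at most $\beta\ell+\ell/2\le\ell'$ of its elements. So the call to $\mathrm{Solve}_{\ell'}$ is legitimate.

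The conditions together have $\nu$-mass at least $\tau(\eta_0/2)^t/2$. On the conditioned distribution, the circuit has advantage at least $\gamma/2$. Now (C) gives advantage $\gamma_*$. □

**Proof of Theorem 3.1.**
By Lemma 3.6 and (B1), $\mathrm{Solve}_n$ has error at most $\tau$ on every distribution, provided that the samples are faithful. It remains to fix $L$ and $N$, bound the cost, and remove the error.

*Size.* We have $J=O(\log n)$, $t=O(\log^2n)$ and $\log(1/\gamma_*)=O(\log^2s\,\log^3n)$. One call of $\mathrm{Solve}_\ell$ makes at most $(2/(\tau\gamma_*))^2$ calls of Weak. Each of these calls $\mathrm{Grow}_0$ at most $t+1$ times. The recursion of Grow has depth at most $J$ and branching at most $(4/(\tau\gamma))^2$.

Each use of Lemma 3.4 makes at most $M$ copies of a circuit. All events used above compare cardinalities and have circuits of size $n^{O(1)}$. So the passage from $\ell'$ to $\ell$ multiplies the circuit size and the number of calls by at most $2^{O(\log^2s\,\log^3n)}$.

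The gap bound falls from $n$ to below 1 in $O(\beta^{-1}\log n)=O(\log^3n)$ such passages. Thus some
$$L=2^{O(\log^2s\,\log^6n)},\qquad L\ge n,$$
bounds both the size of every circuit and the number of samples taken. This bound does not involve $N$.

*Faithfulness.* There are $2^{O(L\log L)}$ circuits of size at most $L$. By Hoeffding's inequality and a union bound, some $N=O(\gamma_*^{-2}L\log L)$ makes each sample faithful with probability at least $1-1/(2L)$, whatever happened earlier. So all samples are faithful with probability at least $1/2$.

The guarantees on returned circuits and sets can be checked by queries. We restart $\mathrm{Solve}_n$ if one of them fails or a bound on the number of calls is exceeded. The expected number of runs is at most two.

*Time.* Apart from the input, every distribution has at most $N^2$ points, and Lemma 3.3 is applied to at most $N$ points. Sampling resets all weights to multiples of $1/N$. So a run takes time $N^{O(\log s)}=2^{O(\log^3s\,\log^6n)}$, times a polynomial in the size of the input.

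*Exact agreement.* We finish by ordinary boosting [10]. Give each point of $X$ weight 1. For $k=6n$ rounds, run $\mathrm{Solve}_n$ on the normalized weights, and halve the weights of the correctly classified points. Since $\tau\le1/4$, the final total weight is at most
$$2^n(5/8)^k<2^{-k/2}.$$
A point classified correctly in at most half of the rounds would have weight at least $2^{-k/2}$. So the majority of the $k$ circuits agrees with $f$ on all of $X$. □

### 3.4. Monotone Term Decision Lists

We use Occam's razor [5] in the following form. Let $\mathcal H$ be a finite set of hypotheses, and draw $m\ge(\ln|\mathcal H|+\ln(1/\delta))/\varepsilon$ examples. The probability that some member of $\mathcal H$ with error greater than $\varepsilon$ agrees with all of them is at most $|\mathcal H|(1-\varepsilon)^m\le\delta$.

A *monotone term decision list* is a sequence of rules, each consisting of a conjunction of unnegated variables and an output bit. The last conjunction is empty. The first rule satisfied by the input determines the output.

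**Corollary 3.1.** Monotone term decision lists with $s$ rules over $n$ variables are PAC learnable with membership queries under every distribution, with circuits as hypotheses. The expected time is $2^{O(\log^3s\,\log^6n)}$ times a polynomial in $1/\varepsilon$ and $\log(1/\delta)$.

**Proof:**
Represent an input by its set of false variables, and classify inputs by the first rule they satisfy. A rule is satisfied by $x\cup y$ iff it is satisfied by both $x$ and $y$. So the function is $s$-joinable. Apply Theorem 3.1 and Occam's razor. □

## 4. On Learnability of Granular Concepts

We can now state the main result.

**Theorem 4.1.** There is a randomized algorithm with the following property. Its input consists of $\Sigma$, integers $s\ge2$ and $d\ge0$, and $\varepsilon,\delta\in(0,1)$. Put $n=s|\Sigma|$. For every $(s,d)$-granular $\mathcal{ALC}$ concept $C$ over $\Sigma$ and every distribution on pointed interpretations, the algorithm uses membership queries and at most
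$$\left\lceil\frac{(d+1)\,2^{O(\log^8n)}+\ln(1/\delta)}{\varepsilon}\right\rceil$$
examples. It returns an $\mathcal{ALC}$ concept over $\Sigma$, in shared form, whose error is at most $\varepsilon$ with probability at least $1-\delta$. Its expected running time is $2^{O(\log^9n)}$ times a polynomial in $d$ and the total size of the examples.

Proposition 2.1 gives the following special case.

**Corollary 4.1.** Concepts equivalent to a disjunction of blocks of a granulation with at most $s$ blocks are PAC learnable with membership queries, with $\mathcal{ALC}$ concepts in shared form as hypotheses. The expected time is quasi-polynomial in $s|\Sigma|$ and polynomial in $1/\varepsilon$, $\log(1/\delta)$ and the size of the largest example.

### 4.1. The Concept Learning Method

Fix a layered granulation $P_0,\dots,P_d$ of width $s$ for $C$. The method finds representatives of its blocks, as in automata learning [2, 18]. It then uses Theorem 3.1 to compress the transitions between them.

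*Contexts* are maps on pointed interpretations. The context of length 0 is the identity. If $c$ has length $i$, then $u\mapsto c[\langle z\cup\{(r,u)\}\rangle]$ is a context of length $i+1$, for any $z$ and $r$. Repeated use of Lemma 2.1(1) gives:

> **(D)** If $c$ has length $d-k$, then $C(c[u])$ depends on $u$ only through $\mathrm{blk}_k(u)$.

For each $0\le k\le d$, the method keeps a set $\Gamma_k$ of contexts of length $d-k$. The *$k$-row* of $u$ is the vector $(C(c[u]))_{c\in\Gamma_k}$, which is obtained by membership queries. The method also keeps *representatives* $v_{k,1},\dots,v_{k,s_k}$ with pairwise different $k$-rows. By (D), they lie in different blocks of $P_k$, so $s_k\le s$. Put $s_{-1}=0$.

Let $V=\Sigma_C\cup(\Sigma_R\times\{1,\dots,s\})$, padded with dummy elements to size $n$. For $x\subseteq V$, define
$$\langle x\rangle_k=\big\langle(x\cap\Sigma_C)\cup\{(r,v_{k-1,i})\mid(r,i)\in x,\ i\le s_{k-1}\}\big\rangle.$$
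Write $\Lambda(e)$ for the set of concept names true at an element $e$. The steps of the method are as follows.

1. Draw the examples. Start with no representatives, with $\Gamma_d$ containing only the identity, and with $\Gamma_k=\emptyset$ for $k<d$.

2. For $k=0,\dots,d$, process every element $e$ of every example interpretation $\mathcal I$. Put $x_0(e)=\Lambda(e)$ and, for $k\ge1$,
$$x_k(e)=\Lambda(e)\cup\{(r,q_{k-1}(e'))\mid(e,e')\in r^{\mathcal I}\}.$$
Let $q_k(e)$ be the index of the representative of layer $k$ that has the same $k$-row as $\langle x_k(e)\rangle_k$, and write $v_k(e)$ for this representative. If there is none, add $\langle x_k(e)\rangle_k$ as a representative and restart this step.

3. If $C(v_d(e))\ne C(\mathcal I,e)$ for some example $(\mathcal I,e)$, use Lemma 4.1 below to find $k$, an element $e'$, and a context $c$ of length $d-k$ such that
$$C(c[\langle x_k(e')\rangle_k])\ne C(c[v_k(e')]). \tag{4}$$
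Add $c$ to $\Gamma_k$, add $\langle x_k(e')\rangle_k$ as a representative, and go to Step 2.

4. For each $k$ and each $c\in\Gamma_k$, apply Theorem 3.1 to the function
$$f_{k,c}(x)=C(c[\langle x\rangle_k])$$
and the set of all points $x_k(e)$. Let $h_{k,c}$ be the resulting circuit.

5. For $k=0,\dots,d$, read each $h_{k,c}$ as a concept. The input $A$ becomes the concept $A$. The input $(r,i)$ with $i\le s_{k-1}$ becomes $\exists r.Q_{k-1,i}$. All other inputs become $\bot$. For $i\le s_k$, let $Q_{k,i}$ be the conjunction that contains, for each $c\in\Gamma_k$, the concept $h_{k,c}$ if $C(c[v_{k,i}])=1$, and its negation otherwise.

6. Return the disjunction $H$ of all $Q_{d,i}$ with $C(v_{d,i})=1$.

**Lemma 4.1.** At Step 3, data satisfying (4) can be found in polynomial time with membership queries.

**Proof:**
Define the unfoldings of $\mathcal I$ by $u_0(e)=\langle\Lambda(e)\rangle$ and
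$$u_k(e)=\big\langle\Lambda(e)\cup\{(r,u_{k-1}(e'))\mid(e,e')\in r^{\mathcal I}\}\big\rangle.$$
By induction on $k$, the pointed interpretations $u_k(e)$ and $(\mathcal I,e)$ satisfy the same concepts of modal depth at most $k$. The blocks of $P_d$ have modal depth at most $d$, so $C(u_d(e))=C(\mathcal I,e)$.

We maintain $k$, an element $e$, and a context $c$ of length $d-k$ such that
$$C(c[u_k(e)])\ne C(c[v_k(e)]).$$
Initially $k=d$, $e$ is the root of the misclassified example, and $c$ is the identity. If (4) holds with $e'=e$, we stop. Otherwise,
$$C(c[u_k(e)])\ne C(c[\langle x_k(e)\rangle_k]).$$
This forces $k\ge1$, since $u_0(e)=\langle x_0(e)\rangle_0$.

Let $(r_1,e_1),\dots,(r_p,e_p)$ list the edges leaving $e$. Turn $u_k(e)$ into $\langle x_k(e)\rangle_k$ by replacing the pairs $(r_i,u_{k-1}(e_i))$ with $(r_i,v_{k-1}(e_i))$, one at a time. At some step $i$, the value of $C$ in the context $c$ changes.

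Let $z$ consist of $\Lambda(e)$ and the pairs that stand for the other edges at that step. The invariant then holds for $k-1$, the element $e_i$, and the context $u\mapsto c[\langle z\cup\{(r_i,u)\}\rangle]$. So the search ends after at most $d$ descents.

With sharing, the unfoldings need at most $(d+1)|\Delta^{\mathcal I}|$ elements. Each representative and each level of a context needs one more. Hence all queries have polynomial size. □

**Proof of Theorem 4.1.**
The representatives of each layer keep pairwise different rows. This is clear at Step 2. At Step 3, the new representative differs from $v_k(e')$ on the new context, and from all others on old contexts.

Every restart adds a representative, so there are at most $s(d+1)$ restarts, and $|\Gamma_k|\le s+1$ for all $k$. Thus Steps 1–3 take polynomial time. When they end, $C(v_d(e))=C(\mathcal I,e)$ for every example $(\mathcal I,e)$.

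Each $f_{k,c}$ is $s$-joinable. To see this, classify $x\subseteq V$ by $\mathrm{blk}_k(\langle x\rangle_k)$. By Lemma 2.1(2), each class is closed under union. By (D), $f_{k,c}$ is constant on each class. A query to $f_{k,c}$ is one membership query of polynomial size.

So Theorem 3.1 applies at Step 4. Since $s\le n$, it produces circuits of size $2^{O(\log^8n)}$ within the claimed expected time.

Next we show, by induction on $k$, that an element $e$ of an example satisfies $Q_{k,i}$ iff $i=q_k(e)$. The inputs of $h_{k,c}$ that are true at $e$ form exactly the set $x_k(e)$. This is immediate for $k=0$ and follows from the induction hypothesis for $k\ge1$. The circuits are correct on $x_k(e)$, so they compute the $k$-row of $v_k(e)$. No other representative of layer $k$ has this row, which proves the claim. It follows that $H$ agrees with all examples.

Finally, $H$ is determined by the circuits and by the rows of the representatives. These can be written with $(d+1)2^{O(\log^8n)}$ bits, whatever the number and size of the examples. Occam's razor gives the claimed error bound. □

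### 4.2. Limits of the Result

Consider the assumption that there are pseudorandom functions [14] that have polynomial-size circuits and are secure against quasi-polynomial-time adversaries. It implies that Boolean circuits are not PAC learnable in quasi-polynomial time, even with membership queries [14, 21]. Indeed, a learner would predict the value at a fresh random input, which is impossible for a random function.

**Proposition 4.1.** Under this assumption, Corollary 4.1 becomes false after any one of the following changes:

1. membership queries are withheld;
2. nominals are admitted, and may be used as selectors;
3. $s$ bounds the size of the target in shared form instead of its number of blocks.

**Proof:**
For (3), a Boolean circuit is a concept without roles in shared form.

For (1) and (2), consider a circuit $G$ with inputs $1,\dots,p$ and NOR gates $p+1,\dots,q$. Each gate reads two earlier nodes, and $q$ is the output. Use concept names $A_1,\dots,A_q,\mathit{One}$ and a role $r$.

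For $i=1,\dots,q$ in turn, create by splitting the block
$$B_i=\neg A_1\sqcap\dots\sqcap\neg A_{i-1}\sqcap A_i\sqcap\exists r.B_1\sqcap\dots\sqcap\exists r.B_{i-1},$$
and then the block
$$D_i=\begin{cases}B_i\sqcap\mathit{One}&\text{if }i\le p,\\ B_i\sqcap\neg\exists r.D_j\sqcap\neg\exists r.D_k&\text{if gate }i\text{ reads }j\text{ and }k.\end{cases}$$
This is a granulation with $O(q^2)$ blocks. Take $D_q$ as the target.

For $z\in\{0,1\}^p$, let $\mathcal I_z$ have domain $\{1,\dots,q\}$. Interpret $A_i$ as $\{i\}$, $r$ as $\{(i,j)\mid j<i\}$, and $\mathit{One}$ as $\{i\le p\mid z_i=1\}$. By induction, $B_i$ denotes $\{i\}$, and $i$ satisfies $D_i$ iff node $i$ of $G$ has value 1 on $z$. Thus $D_q(\mathcal I_z,q)=G(z)$. The interpretation $\mathcal I_z$ does not depend on the wiring of $G$. A learner without queries would therefore learn $G$, which proves (1).

For (2), replace each $A_i$ by a nominal $\{a_i\}$. We show that any membership query $(\mathcal I,e)$ can be answered with at most one query to $G$. The concepts $B_i$ do not depend on the wiring, and $B_i^{\mathcal I}\subseteq\{a_i^{\mathcal I}\}$. If $e\notin B_q^{\mathcal I}$, the answer is 0. Otherwise, every $B_i^{\mathcal I}$ is non-empty, and $(a_i^{\mathcal I},a_j^{\mathcal I})\in r^{\mathcal I}$ for all $j<i$. The same induction shows that the answer is $G(z)$, where $z_i=1$ iff $a_i^{\mathcal I}\in\mathit{One}^{\mathcal I}$. □

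## 5. Discussion and Conclusion

We first compare Theorem 4.1 with C-learnability. The results of [9, 20] recover the target exactly, from data built for that target. Theorem 4.1 recovers it approximately, from arbitrarily distributed data and membership queries, and it bounds the cost. The bound depends on the smallest granulation of the target, so the method competes with every rule for choosing splits. Under the assumption of Section 4.2, no method that only inspects the examples has this guarantee. This includes methods that choose splits by information gain.

The theorem belongs to the third setting. It carries over to the other two when a knowledge base describes a finite interpretation completely. For this, the knowledge base lists the role assertions and the concept literals, and contains an assertion $(\forall r.(\{b_1\}\sqcup\dots\sqcup\{b_k\}))(a)$ for each individual $a$ and role $r$, where $b_1,\dots,b_k$ are the $r$-successors of $a$. All its models are then bisimilar at the named individuals, so the three settings coincide for $\mathcal{ALC}$ concepts. We make no claim for incomplete knowledge bases, or for teachers who answer only on models of a given TBox.

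The exponents in our bounds are large, and the method is not meant to be implemented as it stands. Its output is in general not a granulation with $s$ blocks. Whether polynomial time is possible remains open, already for joinable functions. The cases of number restrictions and inverse roles also remain open. With number restrictions, blocks need not be closed under unions of successor sets. With inverse roles, the block of a successor can depend on its parent.

## References

[1] Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma, *Annals of Mathematics*, **194**(3), 2021.

[2] Angluin, D.: Learning regular sets from queries and counterexamples, *Information and Computation*, **75**(2), 1987.

[3] Angluin, D., Frazier, M., Pitt, L.: Learning conjunctions of Horn clauses, *Machine Learning*, **9**, 1992.

[4] Argyros, G., D'Antoni, L.: The learnability of symbolic automata, *Proceedings of CAV'2018*.

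[5] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.: Occam's razor, *Information Processing Letters*, **24**(6), 1987.

[6] Bshouty, N.: Exact learning Boolean functions via the monotone theory, *Information and Computation*, **123**(1), 1995.

[7] ten Cate, B., Dalmau, V.: Conjunctive queries: unique characterizations and exact learnability, *Proceedings of ICDT'2021*.

[8] ten Cate, B., Funk, M., Jung, J.C., Lutz, C.: SAT-based PAC learning of description logic concepts, *Proceedings of IJCAI'2023*.

[9] Divroodi, A., Ha, Q.-T., Nguyen, L.A., Nguyen, H.S.: On C-learnability in description logics, *Proceedings of ICCCI'2012*.

[10] Freund, Y., Schapire, R.: A decision-theoretic generalization of on-line learning and an application to boosting, *Journal of Computer and System Sciences*, **55**(1), 1997.

[11] Funk, M., Jung, J.C., Lutz, C.: Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies, *Proceedings of IJCAI'2021*.

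[12] Funk, M., Jung, J.C., Lutz, C.: Frontiers and exact learning of $\mathcal{ELI}$ queries under DL-Lite ontologies, *Proceedings of IJCAI'2022*.

[13] Funk, M., Jung, J.C., Voellmer, T.: Bounded fitting for expressive description logics, arXiv:2605.07452, 2026.

[14] Goldreich, O., Goldwasser, S., Micali, S.: How to construct random functions, *Journal of the ACM*, **33**(4), 1986.

[15] Guijarro, D., Lavín, V., Raghavan, V.: Monotone term decision lists, *Theoretical Computer Science*, **259**, 2001.

[16] Impagliazzo, R.: Hard-core distributions for somewhat hard problems, *Proceedings of FOCS'1995*.

[17] Nguyen, L.A., Szałas, A.: Logic-based roughification, in: *Rough Sets and Intelligent Systems, Vol. 1* (A. Skowron, Z. Suraj, Eds.), Springer, 2012.

[18] Sakakibara, Y.: Learning context-free grammars from structural data in polynomial time, *Theoretical Computer Science*, **76**, 1990.

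[19] Servedio, R.: Smooth boosting and learning with malicious noise, *Journal of Machine Learning Research*, **4**, 2003.

[20] Tran, T.-L., Ha, Q.-T., Hoang, T.-L.-G., Nguyen, L.A., Nguyen, H.S.: Bisimulation-based concept learning in description logics, *Fundamenta Informaticae*, **133**, 2014, 287–303.

[21] Valiant, L.: A theory of the learnable, *Communications of the ACM*, **27**(11), 1984.

[22] Yannakakis, M.: Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences*, **43**(3), 1991.
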